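\documentclass{scrartcl}

\usepackage[paper=a4paper,left=2cm,right=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{lmodern}
\usepackage{xcolor}
\usepackage{mdframed}
\usepackage{enumerate}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newmdenv[hidealllines=true,backgroundcolor=black!5]{exampleframe}
\newenvironment{examplebox}{\begin{exampleframe}\begin{example}}{\end{example}\end{exampleframe}}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\vw}{v_{wc}}
\newcommand{\vs}{v^\star_{wc}}
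\DeclareMathOperator{\CVaR}{CVaR}
\allowdisplaybreaks

\title{The Exact Price of Uncalibrated Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{Adversarial Regret in Multistage Optimization}

\begin{document}

\maketitle

\begin{abstract}
A robust policy is designed for an uncertainty set of a given size, and that size is rarely known. We determine what this ignorance costs in multistage problems with linear dynamics, additive uncertainty and a norm as cost.
For every nested family of uncertainty sets, one nonanticipative policy is within a factor $2e$ of the optimal robust cost on all sets at once, whatever the horizon, the dimension and the shape of the sets. The factor $2e$ is best possible. With integer decisions the exact factor is $8$.
More generally, we characterize all guarantees that can be promised from the optimal robust costs alone: they are the cost curves of an online bidding game.
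This gives sharp a priori bounds on the globalized adversarial regret of \citet{kurtz2026}, and extends Lepskii's adaptation method from one decision to a sequence of decisions.
The same construction yields a policy that is within a factor $7.7$ of optimal for every divergence ball around a nominal distribution and every level of conditional value-at-risk simultaneously.
The construction uses robust policies as black boxes and never observes the cost.
\end{abstract}

\section{Introduction}

Consider a multistage problem
\begin{equation}
  \label{eq:problem}
  \min_{x=(x_1,\dots,x_T)} f(x,p^\star), \qquad f(x,p):=\norm{Ax-b(p)},
\end{equation}
in which the decisions are taken one after another while information about the parameter $p^\star$ arrives. Linear-quadratic control, peak-to-peak control, causal filtering and production smoothing all have this form.
Given a prediction of $p^\star$, robust optimization surrounds it with an uncertainty set $P_\gamma$ of radius $\gamma$ and looks for a policy $\pi$ with the least worst-case cost $\vw(\pi,\gamma)$. This least cost $\vs(\gamma)$ is the cost of an oracle who knows how wrong the prediction can be.

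\citet{kurtz2026} observe that modern predictors supply no usable value of $\gamma$. Their globalized adversarial regret optimization (GARO) therefore asks for one decision that tracks the oracle at all radii $\gamma\in\Gamma$. In its relative form, the optimal value of GARO is $\alpha_{garo}=\rho-1$, where
\begin{equation}
  \label{eq:price}
  \rho:=\inf\left\{C\ge1\ :\ \text{some policy $\pi$ has } \vw(\pi,\gamma)\le C\,\vs(\gamma)\ \ \forall\gamma\in\Gamma\right\}.
\end{equation}
We call $\rho$ the \emph{price} of not knowing the radius. Calibration can be dispensed with only if this price is moderate. Kurtz and van Parys bound it for one-stage estimation with a distance as cost, where $\rho\le2$ is the factor of \citet{lepskii1993}, and they leave multistage problems open. Our main result is that, over all problems \eqref{eq:problem} and all nested families of uncertainty sets,
\[
  \sup\rho=2e.
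\]

\subsection{From One Decision to Many}

\paragraph{One Stage.}
Lepskii's method computes one candidate for each radius, compares the candidates, and selects the most optimistic one that is compatible with all the more cautious ones. The triangle inequality then bounds its error. All candidates are known in full before anything is decided.

\paragraph{Many Stages.}
Now the candidates are policies, and a disagreement between two of them may surface only after many decisions have been taken. Those decisions are sunk, and the system cannot be restarted. The cost need not be a sum over stages, and it may depend on quantities that are never observed. We therefore cannot measure how well a candidate has done so far. Staying with an optimistic policy can be arbitrarily bad, and so can switching to a cautious one (Example~\ref{ex:switch}).

Our remedy is to work with the \emph{difference} of two policies. This difference is observable. It is small whenever both policies perform as promised. It can also be clipped to a given norm without looking ahead. Adding up the clipped differences of neighboring candidates gives a policy that tracks all of them.

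\subsection{Literature Review}

Adjustable robust optimization \citep{bental2004} takes the uncertainty set as given. Globalized formulations \citep{bental2006} and robust satisficing \citep{long2023} limit how fast the cost grows outside that set, but do not compare it with the oracle cost. For one-stage combinatorial problems, \citet{chassein2018} average the performance over the radius. \citet{alghouass2026} show that on identical machines one schedule is within a constant of optimal for all cardinality budgets, while several other scheduling models admit no constant.

In control, \citet{goel2023} and \citet{li2022} compete with a clairvoyant controller, with ratios that depend on the system. Methods that combine black-box policies, such as those of \citet{christianson2022} and \citet{nakamura2026}, rely on additive stage costs that can be evaluated online. We are not aware of an earlier bound on \eqref{eq:price} that holds for arbitrary uncertainty sets, observations and horizons.

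Two lines of work are close to ours in technique. The first is online bidding, whose optimal ratios are $4$ and, with randomization, $e$ \citep{chrobak2008}. \citet{chrobak2008} and \citet{lin2010} use geometric bids to obtain the upper bounds $8$ and $2e$ for incremental medians. We borrow the geometric bids, their derandomization by averaging, and the lower bound arguments for bidding. What is new here is the reduction, in both directions, between bidding and multistage robust optimization.

The second is simultaneous approximation in interpolation theory. \citet{kaftal1992} and \citet{pisier1992} show that one triangular matrix, that is, one causal linear map, can be a near-best approximation to a given matrix in two Schatten norms at once. Correcting one solution by a truncated difference of two solutions is the mechanism of \citet[Proposition~0.1]{pisier1992}. Telescoping over scales and thinning a geometric grid are also standard in that theory \citep{brudnyi1991}. Our truncation is a stagewise projection, similar to a predictive safety filter \citep{wabersich2021}.

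\subsection{Contributions}

\begin{itemize}
\item We give a multistage Lepskii method, which merges any family of policies into a single nonanticipative policy (Theorem~\ref{thm:lepskii}).

\item We characterize exactly which guarantees can be promised from the oracle costs alone (Theorem~\ref{thm:curves}). This determines the worst-case value of GARO for every rate function.

\item We show that the worst-case price is exactly $2e$ for continuous decisions and $8$ for mixed-integer decisions, and we find the exact constants for asymmetric costs (Theorem~\ref{thm:price}). We also determine which losses and which information structures admit a universal constant, and how hard constraints affect it (Section~\ref{sec:assumptions}).

\item We show that one policy has a near-optimal exceedance curve at all confidence levels (Theorem~\ref{thm:exceedance}). We also construct a policy whose cost is stochastically dominated, up to a constant factor, by the cost of every other policy (Theorem~\ref{thm:risk}). For this last result we only locate the best factor between $2e$ and $7.7$.
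\end{itemize}

\section{Multistage Robust Optimization}

\subsection{Policies and Costs}

Let $P$ be an arbitrary set of parameters. Let $X=X_1\times\dots\times X_T$, where each $X_t$ is a finite product of copies of $\R$ and $\Z$. Decisions are \emph{continuous} if only $\R$ occurs, and \emph{mixed-integer} in general. At stage $t$ the decision-maker knows an observation $o_t(p)$. We assume perfect recall, meaning that $o_{t-1}$ is a function of $o_t$.

A \emph{policy} is a map $\pi:P\to X$ whose block $\pi_t(p)$ depends on $p$ only through $o_t(p)$. We abbreviate $f(\pi(p),p)$ to $f(\pi,p)$. Sums and differences of policies are policies. With continuous decisions, so are convex combinations.

\begin{assumption}
  \label{ass:cost}
  The cost is $f(x,p)=\norm{Ax-b(p)}$ with $A$ an injective matrix and $b$ an arbitrary map. The function $\norm{\cdot}$ is finite, convex, positively homogeneous and positive away from the origin. It satisfies $\norm{-y}\le\sigma\norm{y}$ for all $y$, where $\sigma\ge1$.
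\end{assumption}

Norms are the case $\sigma=1$. For any $\sigma$ the triangle inequality holds and the sublevel sets of $f(\cdot,p)$ are compact. Assumption~\ref{ass:cost} is in force unless we say otherwise.

\begin{examplebox}
  Let $s_{t+1}=F_ts_t+G_tx_t+w_t$ be a linear system with measurements $H_ts_t+\xi_t$, and let $p=(s_1,w,\xi)$. The deviation of the trajectory $(s,x)$ from a reference has the form $Ax-b(p)$ with $A$ injective. The controller can subtract the known effect of its own inputs from the measurements. We may therefore take $o_t(p)$ to be the measurements up to time $t$ under zero input \citep{bental2006}. No stability or observability is assumed.

  A Euclidean norm gives the square root of a linear-quadratic cost, so our factors must be squared for the quadratic cost itself. The maximum norm gives the peak deviation. Weighted positive and negative parts give holding, backlog, overtime and idle costs, and $\sigma$ is then the largest ratio between two opposing unit costs.
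\end{examplebox}

\subsection{Adversarial Regret}

Let $(P_\gamma)_{\gamma\in\Gamma}$, with $\Gamma\subseteq\R$, be any nondecreasing family of nonempty subsets of $P$. Put
\[
  \vw(\pi,\gamma):=\sup_{p\in P_\gamma}f(\pi,p),\qquad \vs(\gamma):=\inf_\pi \vw(\pi,\gamma).
\]
The infimum runs over all policies, and is attained by Lemma~\ref{lem:compact} in the Appendix. The difference $\vw(\pi,\gamma)-\vs(\gamma)$ is the \emph{adversarial regret}. For a rate function $\phi\ge0$, the multistage version of the formulation of \citet{kurtz2026} is
\begin{equation}
  \label{eq:garo}\tag{GARO}
  \alpha_{garo}:=\inf\left\{\alpha\ge0\ :\ \text{some policy $\pi$ has } \vw(\pi,\gamma)\le\vs(\gamma)+\alpha\phi(\gamma)\ \ \forall\gamma\in\Gamma\right\}.
\end{equation}
Radii with $\vs(\gamma)=\infty$ impose no constraint. The choice $\phi=\vs$ gives $\alpha_{garo}=\rho-1$.

\section{A Multistage Lepskii Method}
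\label{sec:lepskii}

Scaling a vector back into a ball requires knowing the whole vector. The following substitute reads it one block at a time.

\begin{lemma}
  \label{lem:clip}
  For every $R\ge0$ there is a Borel map $C_R:X\to X$ with the following properties.
  \begin{enumerate}[(i)]
  \item Block $t$ of $C_R(d)$ depends only on $d_1,\dots,d_t$.
  \item $\norm{AC_R(d)}\le R$ for all $d\in X$.
  \item $C_R(d)=d$ whenever $\norm{Ad}\le R$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  The set $B=\{x\in X:\norm{Ax}\le R\}$ is compact and contains $0$. Suppose $(c_1,\dots,c_{t-1})$ is an initial segment of a point of $B$. The blocks $y\in X_t$ for which $(c_1,\dots,c_{t-1},y)$ is again such a segment form a nonempty compact set. Let $c_t$ be its Euclidean nearest point to $d_t$, with ties broken lexicographically. This is a Borel selection. The vector $C_R(d):=(c_1,\dots,c_T)$ satisfies (i) and (ii). If $d\in B$, then $c_t=d_t$ by induction on $t$.
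\end{proof}

By (i) and perfect recall, $C_R$ turns policies into policies. In the next theorem, $u_j$ should be read as the cost that the candidate $\pi_j$ promises.

\begin{theorem}
  \label{thm:lepskii}
  Let $J$ be a nonempty, possibly infinite, interval of integers. For $j\in J$ let $\pi_j$ be a policy and $u_j\ge0$, with $\sum_{j\le k}u_j<\infty$ for all $k\in J$. There is a policy $z$ with the following property. If $p\in P$ and $k\in J$ satisfy $f(\pi_j,p)\le u_j$ for all $j\ge k$, then
  \begin{equation}
    \label{eq:lepskii}
    f(z,p)\ \le\ u_k+\sum_{j<k}(u_j+\sigma u_{j+1})\ \le\ (1+\sigma)\sum_{j\le k}u_j.
  \end{equation}
\end{theorem}
\begin{proof}
  Whenever $j,j+1\in J$, define
  \[
    d_j:=\pi_j-\pi_{j+1},\qquad R_j:=u_j+\sigma u_{j+1},\qquad c_j:=C_{R_j}(d_j).
  \]
  Both $d_j$ and $c_j$ are policies. For $k\in J$ put
  \begin{equation}
    \label{eq:z}
    z^k:=\pi_k+\sum_{j<k}c_j+\sum_{j\ge k}(c_j-d_j).
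  \end{equation}
  The first series converges in $X$, because $\norm{Ac_j}\le R_j$ is summable over $j<k$ and $A$ is injective. If block $t$ of the second series has infinitely many nonzero terms at $p$, we set $z^k_t(p):=0$ instead. Whether this happens depends only on $o_t(p)$, and not on $k$. Hence $z^k$ is a policy. In all other blocks,
  \[
    z^{k+1}-z^k=(\pi_{k+1}-\pi_k)+c_k-(c_k-d_k)=0.
  \]
  Thus $z:=z^k$ does not depend on $k$.

  Now let $p$ and $k$ be as in the statement, and evaluate all policies at $p$. For $j\ge k$,
  \[
    \norm{Ad_j}\le\norm{A\pi_j-b(p)}+\norm{b(p)-A\pi_{j+1}}\le u_j+\sigma u_{j+1}=R_j.
  \]
  So $c_j=d_j$, and the second series in \eqref{eq:z} vanishes. It follows that
  \[
    f(z,p)\le f(\pi_k,p)+\sum_{j<k}\norm{Ac_j}\le u_k+\sum_{j<k}R_j. \qedhere
  \]
\end{proof}

\begin{examplebox}
  \label{ex:switch}
  Let $x_1$ be chosen before and $x_2$ after $p=(p_1,p_2)$ is revealed. For a large $M$, let
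  \[
    f(x,p)=|x_1-p_1|+M|x_2-x_1-p_2|.
  \]
  The plan $\pi_0=(1,1)$ costs $u_0=0$ on $P_0=\{(1,0)\}$. The policy $\pi_1=(0,p_2)$ costs at most $u_1=1$ on $P_1=[-1,1]^2$. Suppose we play $x_1=1$ and then see $p=(0,-1)$. Staying with $\pi_0$ costs $M+1$, and so does switching to $\pi_1$. Theorem~\ref{thm:lepskii} instead clips $d_0=(1,1-p_2)$ to $c_0=(1,1)$ and plays $z=\pi_1+c_0=(1,1+p_2)$. This costs $0$ on $P_0$ and at most $2$ on $P_1$.
\end{examplebox}

\section{The Price of Wild Predictions}
\label{sec:wild}

\citet{kurtz2026} call a prediction \emph{wild} when no useful bound on its error is available. Only the nested sets $P_\gamma$ are then given. We first describe all guarantees that can be made in this situation, and then compute the price.

\subsection{Attainable Guarantees}

Fix $\sigma$ and numbers $0<r_1<\dots<r_N$. Call $g\in\R^N$ \emph{universal} if every problem with $\Gamma=\{1,\dots,N\}$ and $\vs(m)\le r_m$ for all $m$ admits a policy $\pi$ with $\vw(\pi,m)\le g_m$ for all $m$.

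A \emph{bid set} is a set $S=\{s_1<\dots<s_K\}\subseteq\{1,\dots,N\}$ with $s_K=N$. Its cost vector $g^S$ is
\begin{equation}
  \label{eq:bid}
  g^S_m:=r_{s_1}+(1+\sigma)(r_{s_2}+\dots+r_{s_k}),\qquad\text{where $k$ is the first index with } s_k\ge m.
\end{equation}
This is the payment of a bidder who submits $r_{s_1},r_{s_2},\dots$ until reaching the unknown threshold $r_m$, when each bid after the first is charged $1+\sigma$ times.

\begin{theorem}
  \label{thm:curves}
  For continuous decisions, $g$ is universal if and only if it is componentwise at least some convex combination of the vectors $g^S$. For mixed-integer decisions, $g$ is universal if and only if $g\ge g^S$ for some bid set $S$.
\end{theorem}

A single problem, with continuous or integer decisions respectively, rules out all other vectors.

\begin{examplebox}
  \label{ex:suppliers}
  A unit demand lasts for an unknown number of periods. In scenario $p^m\in\{0,1\}^N$ the demand $p_t$ is $1$ for $t\le m$ and $0$ afterwards. Let $P_m=\{p^1,\dots,p^m\}$ and $o_t(p)=(p_1,\dots,p_t)$.

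  There are $N$ suppliers, and supplier $i$ is available up to period $i$. Let $y_{t,i}$ be the quantity, possibly negative, contracted with supplier $i$ in period $t$. Thus $y_{t,i}=0$ for $i<t$, and $y_{N+1}=0$. The decisions are $x_t=(y_{t,i})_{t\le i<N}$. The last supplier covers the remainder, $y_{t,N}=p_t-\sum_{i<N}y_{t,i}$. The initial contracts are free and every change is charged:
  \[
    f(x,p)=\sum_{t=1}^N\sum_{i=1}^N r_i\left[\sigma(y_{t+1,i}-y_{t,i})^++(y_{t,i}-y_{t+1,i})^+\right].
  \]
  The vector of changes has the form $Ax-b(p)$ and determines $y$, so Assumption~\ref{ass:cost} holds. An oracle who knows that $p\in P_m$ uses only supplier $m$ and pays $r_m$ when the demand ends. Hence $\vs(m)\le r_m$.
\end{examplebox}

\begin{proof}[Proof of Theorem~\ref{thm:curves}]
  \textbf{Sufficiency.} Let $\pi_m$ be a policy of cost at most $r_m$ on $P_m$. Given $S$, apply Theorem~\ref{thm:lepskii} to the candidates $\pi_{s_j}$ with promises $r_{s_j}$. If $p\in P_m$ and $s_k\ge m$, then all candidates with $j\ge k$ keep their promises, since the sets are nested. For the first such $k$, the first bound in \eqref{eq:lepskii} equals $g^S_m$. With continuous decisions we may average these policies over $S$, because $f$ is convex in $x$. This part also holds when $r_1=0$.

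  \medskip\noindent\textbf{A cost bound.} Fix any policy $\pi$ in Example~\ref{ex:suppliers}. Let $y_t$ be its contracts in scenario $p^N$, so that $\sum_{i\ge t}y_{t,i}=1$ for $t\le N$. Put $w_{t,i}:=\max_{s\le t}y_{s,i}^+$ and $w_{0,i}:=0$. In scenario $p^m$ the policy uses the same contracts up to period $m$, and all contracts vanish by period $N+1$. The contract with supplier $i$ therefore rises by at least $w_{m,i}-w_{1,i}$ in total, and falls by at least $w_{m,i}$. Hence
  \begin{equation}
    \label{eq:tv}
    f(\pi,p^m)\ \ge\ \sum_{i=1}^N r_i\left[w_{1,i}+(1+\sigma)(w_{m,i}-w_{1,i})\right].
  \end{equation}
  In particular $f(\pi,p^m)\ge\sum_{i\ge m}r_iw_{m,i}\ge r_m$, so $\vs(m)=r_m$ in this example.

  \medskip\noindent\textbf{Necessity for integer decisions.} Each $y_t$ with $t\le N$ has an entry $y_{t,i}\ge1$ with $i\ge t$. Let $s_1$ be the largest $i$ with $y_{1,i}\ge1$. As long as $s_j<N$, choose $s_{j+1}>s_j$ with $y_{s_j+1,s_{j+1}}\ge1$. This defines a bid set $S$. We have $w_{1,s_1}\ge1$. For $j\ge2$ we have $w_{1,s_j}=0$, and $w_{m,s_j}\ge1$ as soon as $m>s_{j-1}$. Now \eqref{eq:tv} gives $f(\pi,p^m)\ge g^S_m$ for all $m$.

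  \medskip\noindent\textbf{Necessity for continuous decisions.} The set $\operatorname{conv}\{g^S\}+\R^N_+$ is closed and convex. By separation, it suffices to show for every $\lambda\in\R^N_+$ that
  \begin{equation}
    \label{eq:dual}
    \sum_m\lambda_mf(\pi,p^m)\ \ge\ \min_S\lambda^\top g^S.
  \end{equation}
  Write $\Lambda_t:=\sum_{m\ge t}\lambda_m$. Then
  \begin{equation}
    \label{eq:chain}
    \lambda^\top g^S=r_{s_1}\Lambda_1+(1+\sigma)\sum_{k\ge2}r_{s_k}\Lambda_{s_{k-1}+1}.
  \end{equation}
  Let $D_t$ be the minimum of the right-hand side over all chains $s_1<\dots<s_K=t$, and let $D_0:=0$. Thus $D_N$ is the right-hand side of \eqref{eq:dual}. We have $D_{t-1}\le D_t$, since the last element of a chain ending at $t$ can be lowered by one, or dropped if $t-1$ is already in the chain. Using the chain $\{i\}$, and appending $i$ to a chain ending at $s-1$, gives
  \[
    D_i-D_0\le r_i\Lambda_1,\qquad D_i-D_{s-1}\le(1+\sigma)r_i\Lambda_s\quad(2\le s\le i).
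  \]
  Combining these facts with \eqref{eq:tv}, we obtain
  \begin{align*}
    \sum_m\lambda_mf(\pi,p^m)
    &\ge\sum_{i=1}^Nr_i\Big[\Lambda_1w_{1,i}+(1+\sigma)\sum_{s=2}^N\Lambda_s(w_{s,i}-w_{s-1,i})\Big]\\
    &\ge\sum_{i=1}^N\sum_{s=1}^i(D_i-D_{s-1})(w_{s,i}-w_{s-1,i})\\
    &=\sum_{t=1}^N(D_t-D_{t-1})\sum_{i\ge t}w_{t,i}\ \ge\ D_N.\qedhere
  \end{align*}
\end{proof}

Example~\ref{ex:suppliers} is therefore a hardest problem for all rate functions at once. Among problems with continuous decisions and oracle costs $r_1,\dots,r_N$, the largest value of \eqref{eq:garo} is
\[
  \inf\Big\{\alpha\ge0\ :\ \sum_S\theta_Sg^S_m\le r_m+\alpha\phi(m)\ \ \forall m,\quad\theta\ge0,\quad\sum_S\theta_S=1\Big\}.
\]
The example is just as hard if each $P_m$ is replaced by its convex hull, since the oracle still pays at most $r_m$ for a nonincreasing demand.

\subsection{Exact Constants}

\begin{theorem}
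  \label{thm:price}
  Let $C=(1+\sigma)e$ for continuous decisions and $C=4(1+\sigma)$ for mixed-integer decisions. For every nondecreasing family $(P_\gamma)_{\gamma\in\Gamma}$ there is a policy $z$ with
  \[
    \vw(z,\gamma)\le C\,\vs(\gamma)\qquad\forall\gamma\in\Gamma.
  \]
  If $\Gamma$ has a least element $\gamma_{\min}$, we can require in addition that $\vw(z,\gamma_{\min})=\vs(\gamma_{\min})$. For every $\sigma\ge1$ both constants are best possible, even without this additional requirement.
\end{theorem}
\begin{proof}
  Put $g(p):=C\inf\{\vs(\gamma):p\in P_\gamma\}$, except that $g(p):=\vs(\gamma_{\min})$ on $P_{\gamma_{\min}}$. We need a policy of cost at most $g$. By Lemma~\ref{lem:compact} it suffices to achieve $g+\varepsilon$ on finitely many parameters. We may therefore assume that $\Gamma$ and the oracle costs are finite. Among radii of equal oracle cost we keep only the largest. The oracle costs are then $0\le r_1<\dots<r_N$, and the case $N=1$ is trivial. By the sufficiency part of Theorem~\ref{thm:curves}, it remains to find suitable bid sets.

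  Fix $a\in(r_1,r_2)$. Given an unbounded sequence $a\le u_1<u_2<\cdots$, let $S$ consist of $1$ and the indices $\max\{m:r_m\le u_j\}$ for $j\ge1$. Then $g^S_1=r_1$. For $m\ge2$, let $k$ be the first index with $u_k\ge r_m$. Then
  \[
    g^S_m\le r_1+(1+\sigma)(u_1+\dots+u_k).
  \]
  For $u_j=2^ja$ we have $u_k<2r_m$, so the sum is at most $4r_m-a$. For $u_j=ae^{j-1+U}$, with $U$ uniform on $[0,1)$, we have $u_k<er_m$, so the expected sum is at most
  \[
    \int_0^{\ln(er_m/a)}ae^s\,\mathrm ds=er_m-a.
  \]
  Since $r_1\le a$, the upper bounds follow. In the second case the distribution of $S$ supplies the convex combination. Optimality follows from the necessity part of Theorem~\ref{thm:curves} and Lemma~\ref{lem:bidding} in the Appendix.
\end{proof}

Thus a decision-maker can be exactly optimal for the radius believed to be typical and still remain within $2e$ of the oracle at every larger radius, when the cost is a norm.

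The constant $2e$ remains optimal when the cost is a distance between the decision and an unknown point, which is the setting of Lepskii's factor $2$. To see this, take Example~\ref{ex:suppliers} with $\sigma=1$. Add a stage $0$ without observations, with a matrix $A_0$ such that $[A_0\ A]$ is invertible. Replace each scenario $p$ by two scenarios with targets $\pm b(p)$, and reveal the sign at stage $1$. The cost is now a norm distance to the point $\pm[A_0\ A]^{-1}b(p)$, and the oracle costs have not increased. A policy with decisions $x^\pm$ after stage $0$ yields the policy $(x^+-x^-)/2$ in the original problem, whose cost is at most the average of the two costs. Hence the price has not decreased. Passing from one stage to many multiplies Lepskii's factor by exactly $e$.

\subsection{The Role of the Assumptions}
\label{sec:assumptions}

The next three results relax, in turn, the form of the loss, perfect recall, and the absence of hard constraints. They are proved in Appendix~\ref{app:assumptions}. The first shows that a loss which permits adaptation in one stage permits it in any number of stages.

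\begin{proposition}
  \label{prop:loss}
  Replace $\norm{\cdot}$ by a continuous $h\ge0$ that has bounded sublevel sets and vanishes exactly at the origin. Let $K\in[1,\infty]$ be the least constant with $h(y-y')\le K\max\{h(y),h(y')\}$ for all $y,y'$. Every problem with loss $h$ has price at most $K^5$. The supremum of the price over one-stage problems with loss $h$ is at least $K$.
\end{proposition}

Without perfect recall, the stages can be read as agents with different information. Call the level sets of the maps $o_1,\dots,o_T$ \emph{cells}.

\begin{proposition}
  \label{prop:information}
  Drop perfect recall. If any two cells are nested or disjoint, the upper bounds of Theorem~\ref{thm:price} still hold. Otherwise there are problems with these observations, a norm as cost, and arbitrarily large price.
\end{proposition}

\begin{proposition}
  \label{prop:constraints}
  Let $\sigma=1$, let decisions be continuous, and require all policies to take values in $Y\subseteq X$. Suppose that $\Phi:X\to Y$ fixes every point of $Y$, that block $t$ of $\Phi(x)$ depends only on $x_1,\dots,x_t$, and that $\norm{A\Phi(x)-A\Phi(x')}\le L\norm{Ax-Ax'}$ for all $x,x'$. Then $\rho\le1+(2e+1)L$. For every $L>1$ there is such a problem with $\rho\ge L-1$.
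\end{proposition}

For instance, suppose $\norm{Ax}^2=|x|^2+|Fx|^2$, where $|\cdot|$ is Euclidean and $F$ maps inputs to states with operator norm at most $G$. For box constraints on the inputs, saturation gives $L\le\sqrt{1+G^2}$. For a stable system this does not depend on the horizon.

Uncertainty in the matrix $A$ admits no constant, even in one stage. Take $f(x,p)=|x|+p|1-x|$ and $P_\gamma=[0,\gamma]$ for $\gamma\in\{1/M,M\}$. Then $\vs(\gamma)=\min\{1,\gamma\}$, and every $x$ has ratio at least $M\max\{|x|,|1-x|\}\ge M/2$.

\section{Adaptive and Classical Predictions}
\label{sec:probabilistic}

We now suppose that a probabilistic model is available. Throughout this section the observations, the functions expressing $o_{t-1}$ through $o_t$, and the map $b$ are measurable, and $\pi_t$ must be a measurable function of $o_t$. The construction in Theorem~\ref{thm:lepskii} preserves measurability. We write $f(\pi)$ for the random cost $f(\pi,p)$.

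\subsection{Unknown Hardness}

An unknown moment bound or corruption level gives nested families of distributions $\mathcal P_1\subseteq\dots\subseteq\mathcal P_N$. The following is a multistage counterpart of \citet[Theorem~2]{kurtz2026}, with a universal constant in place of their instance-dependent factor.

\begin{corollary}
  \label{cor:adaptive}
  Let decisions be continuous and $0\le r_1<\dots<r_N$. Suppose that $\P[f(\pi_j)>r_j]\le\delta_j$ for all $j$ and all $\P\in\mathcal P_j$. Then there is a policy $z$ with
  \[
    \P\left[f(z)>(1+\sigma)e\,r_k\right]\le\delta_k+\dots+\delta_N\qquad\forall k,\ \forall\,\P\in\mathcal P_k.
  \]
\end{corollary}
\begin{proof}
  The sets $P_k:=\{p:f(\pi_j,p)\le r_j\ \forall j\ge k\}$ are nested, and $\pi_k$ costs at most $r_k$ on $P_k$. This is all that the finite construction in the proof of Theorem~\ref{thm:price} uses. It gives a measurable policy of cost at most $(1+\sigma)e\,r_k$ on $P_k$. A union bound completes the proof.
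\end{proof}

\subsection{Exceedance Curves}

\citet[Section~4.1]{kurtz2026} argue that a decision should be judged by its exceedance curve, and not at a single confidence level. For any family $\mathcal P$ of distributions, the lower envelope of all exceedance curves is
\[
  \delta^\star(u):=\inf_\pi\sup_{\P\in\mathcal P}\P[f(\pi)>u].
\]
Each point of this envelope may require a different policy. Nevertheless, one policy follows the entire envelope, with no loss that grows with the number of levels.

\begin{theorem}
  \label{thm:exceedance}
  For every $u_0>0$ there is a policy $z$ with
  \[
    \sup_{\P\in\mathcal P}\P\left[f(z)>4(1+\sigma)u\right]\le4\,\delta^\star(u)\qquad\forall u\ge u_0.
  \]
\end{theorem}
\begin{proof}
  Let $u_j:=2^ju_0$ for $j\ge0$. If $\delta^\star(u_j)>0$, let $\delta_j$ be the least integer power of two strictly above $\delta^\star(u_j)$. Otherwise let $\delta_j:=0$. Then $\delta_j$ is nonincreasing and $\delta_j\le2\delta^\star(u_j)$. Choose $\pi_j$ with $\P[f(\pi_j)>u_j]\le\delta_j$ for all $\P\in\mathcal P$, using Lemma~\ref{lem:zero} if $\delta_j=0$. Keep $j=0$ and every $j$ with $\delta_j<\delta_{j-1}$, and apply Theorem~\ref{thm:lepskii} to the kept candidates.

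  Given $u\ge u_0$, let $j$ be the first index with $u_j\ge u$, and let $k\le j$ be the last kept index. Then $u_k\le2u$ and $\delta_k=\delta_j\le2\delta^\star(u)$. Along kept indices the numbers $\delta_i$ at least halve. Hence all kept candidates from $k$ onward keep their promises, except with probability at most $2\delta_k$. When they do, $f(z)\le2(1+\sigma)u_k$.
\end{proof}

\subsection{Divergence Balls and Risk Measures}

Fix a nominal distribution $\P_0$, with expectation $\E$. For a lower semicontinuous convex $\psi$ with $\psi(1)=0$, and for $\gamma\ge0$, consider the divergence ball
\[
  \mathcal P_{\psi,\gamma}:=\{\P\ll\P_0\ :\ \E\,\psi(\mathrm d\P/\mathrm d\P_0)\le\gamma\}.
\]
Kullback--Leibler and $\chi^2$ balls are examples. For $Y\ge0$ and a tail probability $\eta\in(0,1]$, the conditional value-at-risk is $\CVaR_\eta(Y):=\inf_{v>0}\{v+\E(Y-v)^+/\eta\}$ \citep{rockafellar2002}.

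\begin{theorem}
  \label{thm:risk}
  Let decisions be continuous.
  \begin{enumerate}[(a)]
  \item Let $C=3.85(1+\sigma)$. There is a policy $z$ such that
    \begin{equation}
      \label{eq:icx}
      \E\left(f(z)-v\right)^+\le\E\left(Cf(\pi)-v\right)^+\qquad\text{for all policies $\pi$ and all } v\in\R.
    \end{equation}
    Consequently, for all $\eta$, $\psi$ and $\gamma$ at once,
    \[
      \CVaR_\eta(f(z))\le C\inf_\pi\CVaR_\eta(f(\pi)),\qquad
      \sup_{\P\in\mathcal P_{\psi,\gamma}}\E_\P f(z)\le C\inf_\pi\sup_{\P\in\mathcal P_{\psi,\gamma}}\E_\P f(\pi).
    \]
  \item Let $C>(1+\sigma)e$ and $\theta=1-1/e$. There is a policy $z$ such that, for all $\eta\in(0,1]$,
    \[
      \CVaR_\eta(f(z))\le C\inf_\pi\CVaR_{\theta\eta}(f(\pi)).
    \]
  \item If $C<(1+\sigma)e$, then the conclusion of (a) fails for some problem. So does the conclusion of (b), for any fixed $\theta\in(0,1]$.
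  \end{enumerate}
\end{theorem}

Inequality \eqref{eq:icx} is domination in the increasing convex order. The resulting bound extends to suprema of mixtures of conditional values-at-risk, which is the form of law-invariant coherent risk measures given by \citet{kusuoka2001}. The proof rests on a pointwise inequality: the cost is controlled by the total length of the levels at which promises are broken.

\begin{lemma}
  \label{lem:average}
  Let decisions be continuous, $\beta>1$, $n\ge1$ an integer, and $q=\beta^{1/n}$. Given policies $(\pi_j)_{j\in\Z}$, let $I_j(p)$ be the indicator of $f(\pi_j,p)>q^j$. There is a policy $z$ such that, for all $p\in P$ and $l\in\Z$,
  \[
    f(z,p)\le C_1q^l+C_2\sum_{j\ge l}(q^{j+1}-q^j)I_j(p),\qquad C_1:=\frac{(1+\sigma)\beta}{\ln\beta},\quad C_2:=\frac{\beta}{\beta-1}\,C_1.
  \]
\end{lemma}
\begin{proof}
  For each residue class $i$ modulo $n$, apply Theorem~\ref{thm:lepskii} to the candidates $\pi_j$ with $j\equiv i$ and promises $q^j$. Call the result $z^{(i)}$. We claim that
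  \[
    \frac{f(z^{(i)},p)}{1+\sigma}\le\sum_{j\equiv i,\ j<l+n}q^j+\frac{\beta^2}{\beta-1}\sum_{j\equiv i,\ j\ge l}q^jI_j(p).
  \]
  If $I_j(p)=0$ for all $j\ge l$ in the class, this is \eqref{eq:lepskii} at the member of the class in $\{l,\dots,l+n-1\}$. If there is a largest $m\ge l$ in the class with $I_m(p)=1$, then \eqref{eq:lepskii} at $m+n$ bounds the left-hand side by $q^m\beta^2/(\beta-1)$. In the remaining case the right-hand side is infinite.

  Let $z$ be the average of the $n$ policies $z^{(i)}$. The lemma follows from convexity, from $\sum_{j<l+n}q^j=\beta q^l/(q-1)$, and from $1/n\le(q-1)/\ln\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
  Let $\delta^\star$ be the envelope for $\mathcal P=\{\P_0\}$. Choose $\pi_j$ with $\E I_j\le q\,\delta^\star(q^j)$, using Lemma~\ref{lem:zero} if $\delta^\star(q^j)=0$. Let $z$ be given by Lemma~\ref{lem:average}. For $v>0$ choose $l$ with $q^{l-2}<v\le q^{l-1}$. Since $\delta^\star$ is nonincreasing,
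  \[
    (q^{j+1}-q^j)\,\delta^\star(q^j)\le q\int_{q^{j-1}}^{q^j}\delta^\star(u)\,\mathrm du.
  \]
  Summing over $j\ge l$ gives, for every policy $\pi$ and every $v>0$,
  \begin{equation}
    \label{eq:stoploss}
    \E\left(f(z)-q^2C_1v\right)^+\le q^2C_2\int_v^\infty\delta^\star(u)\,\mathrm du\le q^2C_2\,\E\left(f(\pi)-v\right)^+.
  \end{equation}

  For (a), take $\beta=4$. As $16/(3\ln4)<3.85$, we have $q^2C_1\le q^2C_2\le C$ for large $n$. Then \eqref{eq:stoploss}, with $v/C$ in place of $v$, gives \eqref{eq:icx} for $v>0$. Letting $v\downarrow0$ gives it for $v=0$, and hence for $v<0$. The bound on $\CVaR_\eta$ follows from its definition. The bound for divergence balls follows from Lemma~\ref{lem:divergence}.

  For (b), take $\beta=e$, so that $C_1=(1+\sigma)e$ and $C_2=C_1/\theta$. By \eqref{eq:stoploss},
  \[
    \CVaR_\eta(f(z))\le q^2C_1\Big[v+\frac{\E(f(\pi)-v)^+}{\theta\eta}\Big]\qquad\forall v>0.
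  \]
  It suffices to take $n$ so large that $q^2C_1\le C$.

  For (c), note that (a) implies the inequality in (b) with $\theta=1$. Take an instance of Example~\ref{ex:suppliers} with price greater than $C$, and let $\P_0(p^m)$ be proportional to $\varepsilon^m$. For $\eta=\P_0(p^m)$, every policy $z$ has $f(z,p^m)\le\CVaR_\eta(f(z))$. A fixed oracle policy $\pi_m$ exceeds the cost $r_m$ with probability at most $\eta\varepsilon/(1-\varepsilon)$. So $\CVaR_{\theta\eta}(f(\pi_m))\le r_m+O(\varepsilon)$. The inequality in (b) would therefore give $f(z,p^m)\le Cr_m+O(\varepsilon)$ for all $m$. For small $\varepsilon$ this contradicts the choice of the instance.
\end{proof}

\begin{examplebox}
  Expected costs over Wasserstein balls admit no such constant. Let $x$ be chosen after observing $p_1$, with cost $|x-p_2|$. Let $\P_0$ put mass $1/M$ at $(1,M)$ and the rest at $(0,0)$. The oracle cost at radius zero is $0$, which forces $x=M$ after observing $p_1=1$. Within $1$-Wasserstein distance one, the mass at $(0,0)$ can move to $(1,0)$, and the expected cost becomes $M-1$. The policy $x=0$ has expected cost at most $2$ on that ball. Guarantees in probability remain available through Corollary~\ref{cor:adaptive}.
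\end{examplebox}

\section{A Solution Method}

Suppose that the oracle costs lie in $[v_{\min},v_{\max}]$ with $v_{\min}>0$. Let $u_j=2^jv_{\min}$ for $j=0,\dots,n$, where $n=\lceil\log_2(v_{\max}/v_{\min})\rceil$. Let $\pi_j$ be a robust policy of cost at most $u_j$ on all sets whose oracle cost is at most $u_j$. By \eqref{eq:lepskii} and \eqref{eq:z}, the policy $z=\pi_n+\sum_{j<n}c_j$ is within a factor $4(1+\sigma)$ of the oracle. At stage $t$ it evaluates the candidates and obtains each block $c_{j,t}$ from
\[
  \min_{y\in X}\left\{\,|y_t-d_{j,t}|\ :\ \norm{Ay}\le R_j,\ \ y_s=c_{j,s}\ \ \forall s<t\,\right\}.
\]
These $n$ problems are deterministic, and are convex for continuous decisions. They involve neither the uncertainty sets nor a scenario tree.

For the factor $(1+\varepsilon)(1+\sigma)e$ with $\varepsilon\in(0,1]$, round the oracle costs up to powers of $1+\varepsilon$. This leaves $N=O(1+\varepsilon^{-1}\log(v_{\max}/v_{\min}))$ levels. The random bid set in the proof of Theorem~\ref{thm:price} takes at most $N$ values, and we average the corresponding policies.

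The candidates need not be optimal. If they are the best affine policies for their radii, the resulting policy tracks the best affine cost at every radius. It is not affine itself, and this cannot be avoided.

\begin{examplebox}
  Let $x$ be chosen after observing $p_1$, with cost $|x-p_2|$. For $M\ge1$ let $P_0=\{(s,Ms):|Ms|\le1\}$ and $P_1=[-1,1]^2$. The linear policies $x=Mp_1$ and $x=0$ are optimal, with costs $0$ and $1$. The only affine policy with a finite ratio is $x=Mp_1$, and its ratio is $M+1$. Clipping it to $[-1,1]$ gives ratio $2$.
\end{examplebox}

\section{Conclusion}

In multistage problems with additive uncertainty and a norm as cost, knowing the radius of the uncertainty set is worth at most a factor $2e$, and this factor is best possible. The full trade-off between radii is that of online bidding. The same construction removes the need to fix a confidence level, a divergence or a degree of risk aversion, again at a constant factor.

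Three constants remain undetermined. The best factor in Theorem~\ref{thm:risk}(a) lies between $2e$ and $7.7$ for norms. Our lower bounds use polyhedral norms, so the price for Euclidean norms may be smaller than $2e$. They also use long horizons, so the price for a fixed number of stages may be smaller as well.

\appendix

\section{Supporting Results on Wild Predictions}

\begin{lemma}
  \label{lem:compact}
  Let $g:P\to[0,\infty]$. Suppose that for every finite $F\subseteq P$ and every $\varepsilon>0$ some policy has cost at most $g+\varepsilon$ on $F$. Then some policy has cost at most $g$ on $P$.
\end{lemma}
\begin{proof}
  Let $P'=\{p:g(p)<\infty\}$. The product of the nonempty compact sets $\{x\in X:f(x,p)\le g(p)+1\}$ over $p\in P'$ is compact by Tychonoff's theorem. For finite $F\subseteq P'$ and $\varepsilon\in(0,1]$, consider its elements $\pi$ that have cost at most $g+\varepsilon$ on $F$ and satisfy $\pi_t(p)=\pi_t(p')$ whenever $p,p'\in F$ and $o_t(p)=o_t(p')$. These sets are closed and, by hypothesis, have the finite intersection property. A common element is a policy on $P'$ of cost at most $g$. Extend it to $P$ by setting $\pi_t=0$ at observations outside $o_t(P')$.
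\end{proof}

The next lemma adapts the lower bounds for online bidding \citep{chrobak2008} to the discounted first bid in \eqref{eq:bid}.

\begin{lemma}
  \label{lem:bidding}
  Let $r_m=q^m$. If $C<(1+\sigma)e$, then for some $q>1$ and some $N$ no convex combination of the vectors $g^S$ is at most $Cr$. If $C<4(1+\sigma)$, then for some $q>1$ and some $N$ no single $g^S$ is at most $Cr$.
\end{lemma}
\begin{proof}
  For the first claim, choose $\lambda\ge0$ with $\Lambda_m=q^{1-m}$ for $m\le N$. Then $\lambda^\top r=q+(N-1)(q-1)$. By \eqref{eq:chain} and the inequality $y\ge e\ln y$,
  \[
    \frac{\lambda^\top g^S}{1+\sigma}=\frac{q^{s_1}}{1+\sigma}+\sum_{k\ge2}q^{s_k-s_{k-1}}\ \ge\ e\left(N\ln q-\ln(1+\sigma)\right).
  \]
  The resulting lower bound on $\min_S\lambda^\top g^S/\lambda^\top r$ tends to $(1+\sigma)e$ as first $N\to\infty$ and then $q\downarrow1$.

  For the second claim, fix $q>1$ with $\theta:=Cq/(1+\sigma)<4$, and suppose that $g^S\le Cr$. Put $a_k:=g^S_{s_k}$. The threshold $m=1$ gives $a_1\le Cq$. The threshold $m=s_k+1$ gives $a_{k+1}\le Cq\,r_{s_k}$ for $k<K$. Hence $a_2\le Cq\,a_1$, and $a_{k+1}\le\theta(a_k-a_{k-1})$ for $2\le k<K$. The ratios $t_k:=a_k/a_{k-1}>1$ thus satisfy
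  \[
    t_2\le Cq,\qquad t_{k+1}\le\theta(1-1/t_k)\le(\theta/4)\,t_k.
  \]
  So $K$ is bounded independently of $N$. Since $q^N\le a_K\le(Cq)^K$, this is impossible for large $N$.
\end{proof}

\section{Supporting Results on the Assumptions}
\label{app:assumptions}

\begin{proof}[Proof of Proposition~\ref{prop:loss}]
  For the lower bound, take one stage without observations, $f(x,p)=h(x-p)$, $P_0=\{0\}$ and $P_1=\{0,y'-y\}$. A finite ratio forces $x=0$, which costs $h(y-y')$ on $P_1$. The decision $x=y'$ costs $\max\{h(y),h(y')\}$ there.

  For the upper bound, let $K<\infty$. Lemmas~\ref{lem:clip} and~\ref{lem:compact} hold for $h$ with the same proofs. We may thus assume finitely many oracle costs $0\le r_1<\dots<r_N$. Keep $r_N$, and after keeping a value $u$, keep the largest $r_m<u/K^2$ if there is one. The kept values $u_1<\dots<u_n$ satisfy $K^2u_{j-1}\le u_j$. Every $r_m$ has a kept value $u_k\in[r_m,K^2r_m]$.

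  Let $\pi_j$ be the oracle policy for $u_j$. Let $c_j$ be $\pi_{j+1}-\pi_j$ clipped to $\{x:h(Ax)\le Ku_{j+1}\}$, and put $z:=\pi_n-\sum_{j<n}c_j$. On $P_m$ no difference with $j\ge k$ is altered by clipping. There we have $Az=A\pi_k-y_k$, where $y_k:=A\sum_{j<k}c_j$. Since $h(-y)\le Kh(y)$, induction from $y_1=0$ gives
  \[
    h(y_j)\le K\max\{h(Ac_{j-1}),h(-y_{j-1})\}\le K^2\max\{u_j,h(y_{j-1})\}\le K^2u_j.
  \]
  The cost of $z$ on $P_m$ is therefore at most $K\max\{u_k,K^2u_k\}\le K^5r_m$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:information}]
  Perfect recall was used only to show that clipping a policy $d$ gives a policy. Suppose that any two cells are nested or disjoint. Given $p$, order the stages by their cells containing $p$, with larger cells first and ties broken by index. Run the procedure of Lemma~\ref{lem:clip} on $d(p)$ in this order. As $p$ ranges over a cell of stage $t$, the predecessors of $t$, their order and their blocks $d_s(p)$ do not change. Neither does $d_t(p)$. Hence block $t$ of the output is constant on that cell, as required.

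  Otherwise there are cells $B$ and $B'$, of stages $s\ne t$, and parameters $p^1\in B\setminus B'$, $p^2\in B'\setminus B$ and $p^3\in B\cap B'$. Let $\theta(p^1)=1$, $\theta(p^2)=-1$, and $\theta=0$ elsewhere. With scalar decisions, take
  \[
    f(x,p)=|x_s-\theta(p)|+|x_t-\theta(p)|+M|x_s-x_t|+\sum_{i\ne s,t}|x_i|,
  \]
  and let $P_0=\{p^1,p^2\}$ and $P_1=\{p^1,p^2,p^3\}$. Both stages distinguish $p^1$ from $p^2$, so $\vs(0)=0$. The zero policy shows that $\vs(1)\le2$. A policy with zero cost on $P_0$ plays $x_s=1$ and $x_t=-1$ at $p^3$. Hence $\rho\ge M$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:constraints}]
  Let $z$ be given by Theorem~\ref{thm:price} for the unconstrained problem. Then $\Phi(z)$ is a feasible policy. For any feasible policy $\pi$ and any $p\in P_\gamma$,
  \[
    f(\Phi(z),p)\le f(\pi,p)+L\norm{Az(p)-A\pi(p)}\le\big(1+(2e+1)L\big)\,\vw(\pi,\gamma).
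  \]
  For the lower bound, let $M=L-1$ and $Y=\{x\in\R^2:|x_2|\le Mx_1\}$. Let $f(x,p)=|x_1|+|x_2-p|$, with $p$ revealed between the two stages. Let $\Phi$ replace $x_1$ by $x_1^+$ and project $x_2$ onto $[-Mx_1^+,Mx_1^+]$. This map satisfies the hypotheses. For $P_0=\{0\}$ and $P_1=[0,M]$ we have $\vs(0)=0$ and $\vs(1)\le1$. A finite ratio forces $x_1=0$, which costs $M$ at $p=M$.
\end{proof}

\section{Supporting Results on Probabilistic Guarantees}

\begin{lemma}
  \label{lem:zero}
  If $\delta^\star(u)=0$, then some policy $\pi$ has $\P[f(\pi)>u]=0$ for all $\P\in\mathcal P$.
\end{lemma}
\begin{proof}
  Choose policies $\pi^n$ with $\P[f(\pi^n)>u]\le2^{-n}$ for all $\P\in\mathcal P$. If the sequence $(\pi^n_1(p),\dots,\pi^n_t(p))_n$ is bounded, let $\pi_t(p)$ be block $t$ of its lexicographically least cluster point. Otherwise let $\pi_t(p)=0$. This is a measurable function of $o_t(p)$.

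  Fix $\P\in\mathcal P$. By the Borel--Cantelli lemma, almost surely $f(\pi^n,p)\le u$ for all large $n$. The sequence $\pi^n(p)$ is then bounded. The cluster points of its initial segments are therefore the initial segments of its cluster points. So $\pi(p)$ is its lexicographically least cluster point, and $f(\pi,p)\le u$ by continuity.
\end{proof}

The last lemma is the standard monotonicity of divergence-robust expectations. We use the following theorem of \citet{strassen1965}. If $Y$ and $Y'$ are integrable and $\E(Y-v)^+\le\E(Y'-v)^+$ for all $v$, then there is a pair $(\hat Y,\hat Y')$ with the same marginal laws and $\hat Y\le\E[\hat Y'\mid\hat Y]$.

\begin{lemma}
  \label{lem:divergence}
  If $Y,Y'\ge0$ satisfy $\E(Y-v)^+\le\E(Y'-v)^+$ for all $v\in\R$, then
  \[
    \sup_{\P\in\mathcal P_{\psi,\gamma}}\E_\P Y\le\sup_{\P\in\mathcal P_{\psi,\gamma}}\E_\P Y'.
  \]
\end{lemma}
\begin{proof}
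  Since $\P_0\in\mathcal P_{\psi,\gamma}$, we may assume that $Y'$, and hence $Y$, is integrable. Let $Z$ be the density of some $\P\in\mathcal P_{\psi,\gamma}$. Define the functions $k$ and $k'$ by $k(Y)=\E[Z\mid Y]$ and $k'(\hat Y')=\E[k(\hat Y)\mid\hat Y']$. Then $Z':=k'(Y')$ is a density. Two applications of Jensen's inequality give $\E\psi(Z')\le\E\psi(Z)\le\gamma$. Finally,
  \[
    \E[Z'Y']=\E[k(\hat Y)\hat Y']\ge\E[k(\hat Y)\hat Y]=\E[ZY].\qedhere
  \]
\end{proof}

\end{document}
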